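\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proof}[1][Proof]{\textit{#1.} }{\qedsymbol\smallskip}
\newcommand{\qedsymbol}{\hspace{\fill}\rule{1.5ex}{1.5ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Tight Link Bounds for Distributed Training of Graph Convolutional Networks with Bounded-Hop Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed training of a graph convolutional network (GCN) usually assumes a direct link between any two agents that store adjacent data nodes. If the network is built before the data are known, this forces it to be complete. We determine how many links are needed when messages may be relayed over $h$ hops, for every fixed $h\ge2$. We consider schemes that copy, scale and add messages without relying on cancellations, and data graphs of bounded arboricity, whose degrees may be unbounded. We require that no agent transmit more than a sufficiently large constant times the largest number of nodes stored by an agent. For $m$ agents, $\Theta(m^{1+1/h}(\log m)^{1/h})$ links are then necessary and sufficient. We also find the tight trade-off with the relay load, for overheads up to $m^{1/h}$, and show that the logarithmic factor disappears if the topology may depend on the data. The proposed topology loses no data edge, and it accepts edge insertions and deletions without changing existing routes. The same proofs show that rearrangeable and wide-sense nonblocking switching networks with $N$ inputs and fixed depth $h\ge2$, with or without multicast, have optimal size $\Theta(N^{1+1/h}(\log N)^{1/h})$. This closes the gaps left by Pippenger and Yao in 1982 and by Feldman, Friedman and Pippenger in 1988.
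\end{abstract}

\begin{IEEEkeywords}
Graph convolutional networks, distributed optimization, topology design, relaying, nonblocking networks.
\end{IEEEkeywords}

\section{Introduction}

Two graphs are involved when a graph convolutional network (GCN) \cite{kipf} is trained by a group of agents. The \textit{data graph} says which data points must be combined in each layer. The \textit{communication graph} says which agents can talk to each other. Scardapane, Spinelli and Di Lorenzo \cite{ssd} showed how to carry out inference, backpropagation and consensus without a coordinator, provided that the two graphs match: every data edge between two agents must be backed by a link.

This requirement is severe. It is observed in \cite{ssd} that a random partition of a sparse citation graph already calls for a fully connected network. Moreover, links are often installed before the data arrive, and any pair of agents may later come to share an edge. The remedy tested in \cite{ssd} is to delete the unmatched edges, which changes the model being trained. Recovering these edges through multi-hop exchanges is left there as an open challenge.

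Relaying can save links, but it has two costs. Long routes delay every layer of every iteration, and short routes tend to concentrate the traffic on a few agents. A line has few links and a large delay. A star has few links and a small delay, but its center carries all the traffic and acts as a coordinator. In this paper we ask how many links are needed to keep both costs low, whatever the data graph and its assignment to the agents turn out to be.

\subsection*{Related works}

\subsubsection*{Distributed graph neural networks}
Besides the training algorithm, \cite{ssd} proposes a convex criterion for adding links to those required by the data, so as to reach a given consensus rate. Later work on collaborative graph learning is surveyed in \cite{survey}, and a recent consensus-based method is given in \cite{zhang}. Relays have also been used to speed up the consensus step \cite{ren}. Our concern is the exchange of features, where each message has a specific destination.

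\subsubsection*{Universal graphs}
If the designer may choose where each node is stored, with one node per agent and no relaying, the matching problem becomes the problem of universal graphs. For graphs of rational density $\rho>1$, Alon et al.\ \cite{adjmns} conjectured that $O(m^{2-1/\rho})$ links suffice, and Chen, Hou and Liu \cite{chl} recently proved this. Here, as in \cite{ssd}, the assignment is given and cannot be changed.

\subsubsection*{Switching networks of limited depth}
This is the closest line of work. Pippenger and Yao \cite{py} showed that a rearrangeable network with $N$ inputs and fixed depth $h$ needs $\Omega(N^{1+1/h})$ switches, and that $O(N^{1+1/h}(\log N)^{1/h})$ suffice. Feldman, Friedman and Pippenger \cite{ffp} constructed networks that serve multicast calls online, with $O(N^{1+1/h}(\log N)^{1-1/h})$ switches. To our knowledge, these were the best bounds on the size. Efficient routing algorithms for networks of this kind appear in \cite{aggarwal,alm,bz}. From \cite{ffp} we take the recursive splitting of the destinations into blocks and the use of expansion for online allocation. The idea of treating nearly blocked vertices in advance goes back to \cite{aggarwal,alm}.

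\subsubsection*{Routing with few paths}
Zuzic, Haeupler and Roeyskoe \cite{zhr} showed that logarithmically many random paths per pair give a polylogarithmically competitive routing. They also exhibited particular graphs on which a constant number of paths is far from enough. Our lower bound rests on a similar obstruction, which we show to be present in every graph with too few links. Its proof selects vertices at random, a method used by Radhakrishnan and Ta-Shma \cite{rt} for depth-two superconcentrators. Network coding can shorten completion times \cite{hwz}, and our bounds on the number of links do not cover coding that relies on cancellations.

\subsection*{Contributions of the paper}

Fix $h\ge2$, and suppose that each of $m$ agents stores at most $b$ nodes of a data graph of arboricity at most $r$. Each layer must be computed in $h$ rounds by a cancellation-free scheme, in which no agent transmits more than $\alpha rb$ vectors. For $m$ large and $\alpha$ between a constant depending on $h$ and $m^{1/h}$, we prove that the least number of links of a topology that works for all such data (and all $b$ and $r$) is
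\begin{equation}\label{eq:main}
\Theta_h\!\left(m\left(\frac{m\ln m}{\alpha^{h-1}}\right)^{1/h}\right).
\end{equation}
The lower bound holds even if the routes are chosen with full knowledge of the data, and the data graph is a matching. The upper bound holds even if the data graph has hubs and changes online. If the topology itself may depend on the data, the worst-case answer is \eqref{eq:main} without $\ln m$. Finally, we determine the order of the optimal size of four classical types of switching networks of fixed depth. The lower bound improves on \cite{py} for every $h\ge2$, and the upper bound improves on \cite{ffp} for every $h\ge3$.

Both bounds come from the same fact: a typical pair of agents needs about $\log m$ alternative routes. With fewer, a small random set of relays intercepts all the routes of many disjoint pairs. Conversely, the construction in \cite{ffp} offers $\log m$ new alternatives at each of $h-1$ stages. We show that one list of $O(\log m)$ routes can serve all stages, because each stage needs to reject only a small fraction of the list.

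\subsubsection*{Organization of the paper}
Sec.~\ref{sec:gcn} recalls the distributed GCN. Sec.~\ref{sec:relay} defines relaying schemes, describes our topology, and states the main theorem. Sec.~\ref{sec:known} treats topologies designed for known data, and Sec.~\ref{sec:switch} treats switching networks. Sec.~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsubsection*{A note on indexing}
As in \cite{ssd}, $i$ and $j$ denote data nodes, and $k$ and $z$ denote agents. We use $s$ for a stage of relays and $\nu$ for one of the alternative routes. Constants in asymptotic notation may depend on $h$ only.

\section{Graph convolutional networks}
\label{sec:gcn}

Let $\mathcal{G}_D=(\mathcal{V}_D,\mathcal{E}_D)$ be an undirected data graph. Its shift operator $\mathbf{D}$ satisfies $D_{ij}=0$ unless $i=j$ or $\{i,j\}\in\mathcal{E}_D$. A graph convolutional layer maps a feature matrix $\mathbf{X}$ to $\phi(\mathbf{D}\mathbf{X}\mathbf{W})$, where $\mathbf{W}$ is trainable and $\phi$ acts element-wise.

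In the distributed model of \cite{ssd}, node $j$ is stored by an agent $a(j)\in\{1,\ldots,m\}$, and agent $k$ keeps its own copy $\mathbf{W}_k$ of the weights. The vector $\mathbf{u}_j=\mathbf{W}_{a(j)}^T\mathbf{x}_j$ is computed locally. Agent $a(i)$ must then obtain
\begin{equation}\label{eq:layer}
\mathbf{y}_i=\sum_{j}D_{ij}\mathbf{u}_j ,
\end{equation}
to which it applies $\phi$. Backpropagation through the layer is an operation of the same form, with $\mathbf{D}^T$ in place of $\mathbf{D}$. These are the only steps of a gradient computation that need communication.

Let $\overline{\mathbf{w}}$ stack the parameters of all agents, and let $L$ be the training loss. The algorithm of \cite{ssd} is the recursion
\begin{equation}\label{eq:training}
\overline{\mathbf{w}}^{t+1}=(\mathbf{C}\otimes\mathbf{I})\big(\overline{\mathbf{w}}^t-\eta^t\nabla L(\overline{\mathbf{w}}^t)\big).
\end{equation}
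Here $\mathbf{C}$ is symmetric, doubly stochastic and supported on the communication graph, and $\mathbf{C}-\mathbf{1}\mathbf{1}^T/m$ has spectral radius at most $1-\gamma<1$.

\section{Distributed GCNs with relaying}
\label{sec:relay}

\subsection{Problem setup}

The agents communicate over an undirected graph $\mathcal{G}_C=(\mathcal{V}_C,\mathcal{E}_C)$, which need not match the data graph. An \textit{instance} consists of $\mathcal{G}_D$, $\mathbf{D}$ and $a(\cdot)$. For positive integers $b$ and $r$, we call it a \textit{$(b,r)$-instance} if the following holds.\smallskip

\noindent\textit{Assumption A [On the data]}:
\begin{description}
\item[(A1)] Every agent stores at most $b$ nodes.
\item[(A2)] The edges of $\mathcal{G}_D$ can be oriented so that every node has at most $r$ outgoing edges.
\end{description}
Condition (A2) holds for graphs of arboricity at most $r$, and for citation graphs in which each text cites at most $r$ others. It does not bound the degrees.\smallskip

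\noindent\textit{Assumption B [On the scheme]}:
\begin{description}
\item[(B1)] There are $h$ synchronous rounds. A \textit{message} of an agent is a linear combination of its own vectors $\mathbf{u}_j$ and of messages that it received in earlier rounds. It is delivered to any chosen set of its neighbors. After round $h$, agent $a(i)$ obtains $\mathbf{y}_i$ as a linear combination of the same kind, for all values of the inputs.
\item[(B2)] If a chain of nonzero coefficients leads from $\mathbf{u}_j$, through a sequence of messages, to $\mathbf{y}_i$, then $i=j$ or $\{i,j\}\in\mathcal{E}_D$.
\end{description}
We call this a \textit{cancellation-free $h$-round scheme}. It may forward, duplicate, scale and add messages. It may not mix an unwanted vector into $\mathbf{y}_i$ and subtract it later. The scheme may depend on the whole instance. Its \textit{load} is the largest number of messages transmitted by one agent over the $h$ rounds.

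The load counts a message once, even if several neighbors receive it. Our lower bounds therefore also hold if each delivery is counted separately. In our schemes no message has more recipients than the maximum degree of $\mathcal{G}_D$, so the two counts have the same order when that degree is bounded.

\subsection{Distributed GCN inference}
\label{sec:construction}

We first define an auxiliary directed \textit{relay network}, and then place it on the agents. Fix an integer $\kappa$ with $1\le\kappa\le m^{1/h}$, and set
\begin{equation}\label{eq:par1}
g=4\lceil\log_2m\rceil,\qquad c=4hg,\qquad A=352h^2 .
\end{equation}
Let $d$ be the least multiple of $g$ with $d^h\kappa^{h-1}\ge cm$. For $s=1,\ldots,h-1$, let
\begin{equation}\label{eq:par2}
\ell_s=(\kappa d)^{h-s},\qquad F_s=\ell_s/\kappa,\qquad q_s=AF_s/c .
\end{equation}
Since $q_s=88h(d/g)(\kappa d)^{h-1-s}$, these are integers and $q_{s+1}$ divides $q_s$.

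At stage $s$, cut the list $1,\ldots,m$ into consecutive \textit{blocks} of $\ell_s$ agents, the last of which may be shorter. The blocks of successive stages are nested. Let $\beta_s(k)$ be the block of stage $s$ that contains $k$. A \textit{relay} is a tuple $(s,\beta,\nu,\sigma)$, where $\beta$ is a block of stage $s$, $1\le\nu\le c$, and $0\le\sigma<q_s$.

For each agent $z$, draw $f_1(z),\ldots,f_c(z)$ independently and uniformly from $\{0,\ldots,q_1-1\}$. \textit{Route $\nu$} from a source $z$ to a destination $k$ starts at $z$, visits the relays
\begin{equation}\label{eq:route}
\big(s,\ \beta_s(k),\ \nu,\ f_\nu(z)\bmod q_s\big),\qquad s=1,\ldots,h-1,
\end{equation}
in order, and ends at $k$. The relay network has $m$ source vertices, $m$ destination vertices, the relays, and all arcs that occur in a route. Two routes from the same source that meet at a relay coincide up to that relay.

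To obtain $\mathcal{G}_C$, we spread the relays as evenly as possible over the agents. We link two distinct agents whenever they host the two ends of an arc.

Now orient the data graph as in (A2). Each edge $i\to j$ with $a(i)\ne a(j)$ creates a \textit{request} with source $a(j)$, destination $a(i)$ and \textit{label} $j$. Each request is given one of its $c$ routes by Algorithm~\ref{alg:routes}. The route is used in both directions at the same time:
\begin{itemize}
\item A copy of $\mathbf{u}_j$ travels forward to $a(i)$, which adds $D_{ij}\mathbf{u}_j$ to $\mathbf{y}_i$. The source and each relay transmit $\mathbf{u}_j$ only once, however many requests with label $j$ use them.
\item The vector $D_{ji}\mathbf{u}_i$ travels backward to $a(j)$, which adds it to $\mathbf{y}_j$. Each relay adds up all the terms with label $j$ and sends the sum to its unique predecessor on their routes.
\end{itemize}
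The remaining terms of \eqref{eq:layer} are local. This is a cancellation-free $h$-round scheme, and a relay transmits two messages for each distinct label that it carries.

\begin{algorithm}[t]
\caption{\textbf{: Online choice of routes}}
\label{alg:routes}
\textbf{Data:} the relay network; the bounds $b$ and $r$. Each block of stage $s$ runs its own copy of the rule of Lemma~\ref{lem:reserve}, with $F=F_s$ and $B=\kappa rb$.
\begin{algorithmic}[1]
\IF{a request with source $z$ and destination $k$ arrives}
\STATE For each $s$, let $\beta_s(k)$ offer a subset of the $c$ relays in \eqref{eq:route}.
\STATE Choose $\nu$ whose relay is offered at every stage.
\STATE Attach the request to these $h-1$ relays.
\ENDIF
\IF{a request leaves}
\STATE Detach it from its $h-1$ relays.
\ENDIF
\STATE Update the reservations in the blocks involved.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the number of links}

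For $\alpha\ge1$, define
\begin{equation}
\Phi_h(m,\alpha)=m\left(\frac{m\ln m}{\alpha^{h-1}}\right)^{1/h},\qquad \alpha_h=16Ah .
\end{equation}

\begin{theorem}\label{th:main}
For every $h\ge2$ there are constants $C_h$ and $m_h$ such that the following holds for $m\ge m_h$ and $1\le\alpha\le m^{1/h}$.
\begin{description}
\item[(a)] \emph{\texttt{[Necessity]}}: Fix any $b\ge1$. Suppose that every $(b,1)$-instance whose data graph is a matching has a cancellation-free $h$-round scheme on $\mathcal{G}_C$ with load at most $\alpha b$. Then
\[
|\mathcal{E}_C|\ge\Phi_h(m,\alpha)/C_h .
\]
\item[(b)] \emph{\texttt{[Sufficiency]}}: Let $\alpha\ge\alpha_h$ and $\kappa=\lfloor\alpha/8\rfloor$. With probability $1-O(1/m)$, the graph of Sec.~\ref{sec:construction} has the following properties. It has at most $C_h\Phi_h(m,\alpha)$ links and maximum degree at most $C_h(\alpha m\ln m)^{1/h}$. For all $b$ and $r$, every $(b,r)$-instance has a cancellation-free $h$-round scheme on it with load at most $\alpha rb$.
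\item[(c)] \emph{\texttt{[Changing data]}}: On the same event, fix $b$ and $r$. Let nodes and oriented edges be inserted and deleted in any order, so that every agent always stores at most $b$ nodes and every out-degree is at most $r$. Algorithm~\ref{alg:routes} keeps the load at most $\alpha rb$ and never changes the route of an existing edge. It is deterministic and uses a number of arithmetic and table operations per edge update that is polynomial in $m$.
\end{description}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For example, with a constant overhead $\alpha\ge\alpha_h$, two hops need order $m^{3/2}(\log m)^{1/2}$ links, and three hops need order $m^{4/3}(\log m)^{1/3}$.

\textbf{A note on coding}: Part (a) uses (B2). Without it, any two agents must still be within $h$ hops of each other, so the maximum degree is $\Omega(m^{1/h})$. For constant $\alpha$, the maximum degree in part (b) is thus within a factor $O((\log m)^{1/h})$ of that needed by any $h$-round protocol.

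\subsection{Distributed GCN training}

\begin{corollary}\label{cor:training}
Under the conditions of Theorem~\ref{th:main}(b), there is a graph with $O(\Phi_h(m,\alpha))$ links on which recursion \eqref{eq:training} can be run exactly, with $\gamma=1/2$, for every $(b,r)$-instance. For a GCN with $K$ layers, an iteration takes $2Kh+1$ rounds. In it, each agent transmits at most $2K\alpha rb$ feature-sized messages and one parameter vector.
\end{corollary}
\begin{proof}
The matrices $\mathbf{D}$ and $\mathbf{D}^T$ are supported on the same data graph, so the same routes serve the $K$ forward and $K$ backward products. For all large $m$ there is a $36$-regular graph on $m$ vertices whose nontrivial adjacency eigenvalues are at most $18$ in absolute value \cite{alon}, \cite[Thm.~3.4]{adjmns}. Add its $18m=O(\Phi_h)$ links, and let $\mathbf{C}$ be its adjacency matrix divided by $36$.
\end{proof}

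No data edge is dropped and no message is stale. Any convergence guarantee for \eqref{eq:training}, such as \cite[Thm.~2]{ssd}, therefore carries over under its own assumptions.

\section{Matching the topology to known data}
\label{sec:known}

In the design problem of \cite{ssd}, the data graph is known when the links are chosen. The next result shows that, in the worst case, this knowledge saves exactly the logarithmic factor. Let
\begin{equation}
\Psi_h(m,\alpha)=m\left(m/\alpha^{h-1}\right)^{1/h}.
\end{equation}

\begin{theorem}\label{th:known}
For every $h\ge2$ there are constants $C_h$ and $m_h$ such that the following holds for $m\ge m_h$ and $\alpha_h\le\alpha\le m^{1/h}$.
\begin{description}
\item[(a)] For every $b\ge m$ there is a $(b,1)$-instance for which every graph that has a cancellation-free $h$-round scheme with load at most $\alpha b$ has at least $\Psi_h(m,\alpha)/C_h$ links.
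\item[(b)] Every $(b,r)$-instance has a cancellation-free $h$-round scheme with load at most $\alpha rb$ on some graph with at most $C_h\Psi_h(m,\alpha)$ links.
\end{description}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:known}.
\end{proof}

\section{Switching networks of limited depth}
\label{sec:switch}

A \textit{switching network} of depth $h$ is an acyclic directed graph with $N$ inputs and $N$ outputs, in which every path from an input to an output has at most $h$ arcs. Its \textit{size} is its number of arcs. A \textit{call} asks for a path from a given input to a given output. Paths from different inputs must be vertex-disjoint, and paths from the same input may share only an initial segment.

In a \textit{connector}, each input and each output is in at most one call. In a \textit{generalized connector}, an input may be in any number of calls. The network is \textit{rearrangeable} if every allowed set of calls can be routed. It is \textit{wide-sense nonblocking} if some strategy, starting from no calls, serves every allowed sequence of arrivals and departures without moving a path \cite{py,ffp}.

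\begin{theorem}\label{th:switch}
Fix $h\ge2$. The minimum size of a network of depth $h$ is
\[
\Theta\big(N^{1+1/h}(\log N)^{1/h}\big)
\]
for each of the following four types: rearrangeable connectors, rearrangeable generalized connectors, wide-sense nonblocking connectors, and wide-sense nonblocking generalized connectors. The upper bound is attained with a deterministic polynomial-time routing strategy.
\end{theorem}
\begin{proof}
A network of any of the four types is a rearrangeable connector. If it has too few arcs, Lemma~\ref{lem:separate} with $\alpha=1$ gives a set $S$ and more than $|S|$ calls, with distinct inputs and outputs, whose paths must all meet $S$. These paths cannot be disjoint. This proves the lower bound.

For the upper bound, take the relay network with $m=N$ and $\kappa=1$. Regard each input as a single label and each call as a request, so that $b=r=1$. By Lemma~\ref{lem:network}, the network has $O(N(N\log N)^{1/h})$ arcs, and Algorithm~\ref{alg:routes} serves every call while each relay carries at most one label. Routes from the same input share only an initial segment, by \eqref{eq:route}. The network is therefore a wide-sense nonblocking generalized connector, and so it is of all four types.
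\end{proof}

\section{Conclusions and future work}
\label{sec:concl}

We have determined, up to constants, the number of links needed to recover all unmatched data edges of a distributed GCN by cancellation-free relaying over a fixed number of hops. A topology that is fixed in advance costs a factor of order $(\log m)^{1/h}$ more than one designed for the worst known instance. Supporting hubs in the data graph and online changes costs only a further constant factor.

The results are asymptotic. We have not optimized the constants, which are too large for networks of a few tens of agents, and we report no experiments. Three questions remain open. The first is whether coding with cancellations can reduce the order of the number of links. The second is whether the random words $f_\nu(z)$ can be replaced by an explicit construction with the same number of links. The third is the form of the trade-off when $h$ grows with $m$.

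\appendices

\section{A lemma on separated pairs}
\label{app:separate}

A set $S$ of vertices \textit{separates} an ordered pair $(x,y)$ of distinct vertices if every path from $x$ to $y$ with at most $h$ arcs has an inner vertex in $S$.

\begin{lemma}\label{lem:separate}
Fix $h\ge2$ and let $\epsilon=64^{1-h}/(32h^2)$. Let $N$ be large enough in terms of $h$, let $1\le\alpha\le2N^{1/h}$, and set
\[
\delta=\big(\epsilon N\ln N/\alpha^{h-1}\big)^{1/h}.
\]
Consider a directed graph with at most $N\delta$ arcs, and two disjoint sets $X$ and $Y$ of $N$ vertices each. Then there are a set $S$ of vertices and a matching of more than $\alpha|S|$ pairs of $X\times Y$, all separated by $S$.
\end{lemma}

\begin{proof}
Let $\deg v$ be the sum of the in-degree and the out-degree of $v$, so that $\sum_v\deg v\le2N\delta$. Set
\begin{equation}\label{eq:tau}
\tau=64\alpha\delta,\qquad \lambda=\frac{\delta\tau^{h-1}}{N}=\frac{\ln N}{32h^2}.
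\end{equation}
For large $N$ we have $N^{1/h^2}\le\delta\le N/8$. In particular, $\tau\ge2$.

\textit{Step 1: a random set.} Put each vertex $v$ in $S$ independently with probability $\min\{1,\deg v/\tau\}$. Then
\begin{equation}\label{eq:ES}
\alpha\,\E|S|\le 2\alpha N\delta/\tau=N/32 .
\end{equation}
Call $v$ a \textit{hub} if $\deg v\ge\tau$. All hubs belong to $S$. Call a path from $X$ to $Y$ \textit{light} if it has between $2$ and $h$ arcs and none of its inner vertices is a hub. For each light path $P$, fix an inner vertex $v_P$ of largest degree. For $(x,y)\in X\times Y$, let $T_{xy}$ be the set of the vertices $v_P$ of the light paths from $x$ to $y$, and let
\[
w_{xy}=\sum_{P\text{ light, from }x\text{ to }y}\ln\frac{\tau}{\deg v_P}.
\]
Then
\begin{equation}\label{eq:pT}
\Prob(T_{xy}\subseteq S)=\prod_{v\in T_{xy}}\frac{\deg v}{\tau}\ge e^{-w_{xy}} .
\end{equation}
If there is no arc from $x$ to $y$ and $T_{xy}\subseteq S$, then $S$ separates $(x,y)$.

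\textit{Step 2: many pairs have small weight.} At most $N\delta\,\theta^{p-1}$ paths with $p$ arcs have all their inner degrees below $\theta$. Indeed, there are at most $N\delta$ choices for the first arc, and at most $\theta$ for each later one. Hence
\begin{align*}
\sum_{x,y}w_{xy}&=\int_0^\infty\big|\{P\text{ light}:\deg v_P<\tau e^{-u}\}\big|\,du\\
&\le\sum_{p=2}^h\frac{N\delta\,\tau^{p-1}}{p-1}\le2N\delta\tau^{h-1}=2\lambda N^2 .
\end{align*}
Call $(x,y)$ \textit{good} if there is no arc from $x$ to $y$, $w_{xy}\le16\lambda$, and both $x$ and $y$ have degree at most $16\delta$. The first condition excludes at most $N\delta\le N^2/8$ pairs, and the second at most $N^2/8$. At most $N/8$ vertices have degree above $16\delta$, so the third also excludes at most $N^2/8$ pairs. Thus at least $N^2/2$ pairs are good.

\textit{Step 3: second moments.} For a good pair, define
\[
\xi_{xy}=\frac{\mathbb{I}(T_{xy}\subseteq S)}{N\,\Prob(T_{xy}\subseteq S)},
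\]
and let $\xi_{xy}=0$ for the other pairs. Let $Z_x=\sum_y\xi_{xy}$ for $x\in X$, and $Z_y=\sum_x\xi_{xy}$ for $y\in Y$. If $(x,y)$ and $(x,y')$ are good, independence gives
\[
\E[\xi_{xy}\xi_{xy'}]=\frac{1}{N^2\,\Prob(T_{xy}\cap T_{xy'}\subseteq S)} .
\]
This equals $N^{-2}$ if the two sets are disjoint. By \eqref{eq:pT}, it is at most $N^{-2}e^{16\lambda}$ in all cases, including $y=y'$.

Fix $x$ with $\deg x\le16\delta$. We count the ordered pairs $(y,y')$ for which $T_{xy}$ and $T_{xy'}$ share a vertex $v$. The number of choices of $(y,v)$ is at most the number of light paths from $x$, which is at most
\[
16\delta(\tau+\cdots+\tau^{h-1})\le32\lambda N .
\]
Given $v$, the vertex $y'$ ends a path from $v$ with between $1$ and $h-1$ arcs, in which no vertex before $y'$ is a hub. This leaves at most $2\tau^{h-1}=2\lambda N/\delta$ choices. Therefore
\[
\E Z_x^2\le1+\frac{64\lambda^2e^{16\lambda}}{\delta}\le1+\frac{64\lambda^2}{N^{1/(2h^2)}}\le2
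\]
for large $N$, where we used \eqref{eq:tau} and $\delta\ge N^{1/h^2}$. If $\deg x>16\delta$, then $Z_x=0$. Reading the paths backward gives $\E Z_y^2\le2$ for all $y\in Y$.

\textit{Step 4: a large matching.} Let $\mu$ be the size of a largest matching among the pairs with $\xi_{xy}>0$. All these pairs are separated by $S$. By K\H{o}nig's theorem, they are covered by a set of $\mu$ vertices of $X\cup Y$. Summing over this cover and using the Cauchy--Schwarz inequality,
\[
\sum_{x,y}\xi_{xy}\le\sqrt{\mu}\,\Big(\sum_{v\in X\cup Y}Z_v^2\Big)^{1/2}.
\]
The left side has expectation at least $N/2$, by Step 2. A second use of the Cauchy--Schwarz inequality gives $N/2\le(\E\mu)^{1/2}(4N)^{1/2}$, that is, $\E\mu\ge N/16$. By \eqref{eq:ES}, some outcome has $\mu>\alpha|S|$.
\end{proof}

\section{A lemma on online reservations}
\label{app:reserve}

In this appendix each source $z\in\{1,\ldots,m\}$ has a set $\Gamma(z)$ of $c$ relays, and $\Gamma(R)=\bigcup_{z\in R}\Gamma(z)$. Each request has a source and a label, and each label belongs to one source. A request is attached to a relay of its source when it arrives, and it stays there until it leaves. The \textit{occupancy} of a relay is the number of distinct labels among its attached requests.

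\begin{lemma}\label{lem:reserve}
Let $g$, $F$, $B$ and $b$ be positive integers with $F\ge g$ and $c>3g+1$. Suppose that every set $R$ of at most $2F/g$ sources satisfies
\begin{equation}\label{eq:expansion}
\sum_{z\in R}\big|\Gamma(z)\cap\Gamma(R\setminus\{z\})\big|\le g|R| .
\end{equation}
Suppose that at all times at most $BF$ requests are present, and those of any one source have at most $b$ distinct labels. Then a deterministic rule can offer each arriving request at least $c-3g-1$ relays of its source, so that no occupancy ever exceeds $B+b-1$, whichever offered relays are chosen. Each update takes time polynomial in $m$ and $c$.
\end{lemma}

\begin{proof}
Call a relay \textit{full} if its occupancy is at least $B$, and let $U$ be the set of full relays. Each full relay has at least $B$ attached requests, so $|U|\le F$ at all times.

The rule keeps a set $R$ of \textit{protected} sources, initially empty. Each $z\in R$ holds a set $\Omega(z)\subseteq\Gamma(z)$ of \textit{reserved} relays. We maintain three invariants.
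\begin{description}
\item[(I1)] Each $z\notin R$ has at most $2g$ relays in $U\cup\Gamma(R)$.
\item[(I2)] Each $z\in R$ has more than $2g$ relays in $U\cup\Gamma(R\setminus\{z\})$, and $|R|\le F/g$.
\item[(I3)] The sets $\Omega(z)$ are disjoint and have size at least $c-3g-1$. Each relay of $\Omega(z)$ was not full when it was reserved, and only requests of $z$ have been attached to it since then.
\end{description}
A request from $z\in R$ is offered $\Omega(z)$. A request from $z\notin R$ is offered $\Gamma(z)\setminus(U\cup\Gamma(R))$. Both sets are large enough.

An attachment by an unprotected source is made to a relay that is not full, and leaves occupancy at most $B$. An attachment by a protected source $z$ leaves at most $B-1$ labels of other sources, by (I3), and at most $b$ labels of $z$. This gives the bound on the occupancy. It remains to restore the invariants after each update.

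\textit{A size bound.} Suppose that a set $R$ satisfies the first part of (I2) and that $|R|\le2F/g$. The sets $(\Gamma(z)\cap U)\setminus\Gamma(R\setminus\{z\})$, for $z\in R$, are disjoint subsets of $U$. By \eqref{eq:expansion}, their sizes sum to at least $2g|R|-g|R|$. Hence
\begin{equation}\label{eq:size}
|R|\le|U|/g\le F/g .
\end{equation}

\textit{Arrival from a protected source.} The chosen relay lies in $\Gamma(R)$, so $U\cup\Gamma(R)$ does not change, and $U$ does not shrink. All invariants still hold.

\textit{Arrival from an unprotected source.} The chosen relay is not reserved, and it is the only relay that can become full. Let $Q$ be the set $U\cup\Gamma(R)$ just after the attachment. Every unprotected source has at most $2g+1$ relays in $Q$.

As long as some $z\notin R$ has more than $2g$ relays in $U\cup\Gamma(R)$, add it to $R$. Each addition preserves the first part of (I2). It leaves $|R|\le F/g+1\le2F/g$, so \eqref{eq:size} applies and gives $|R|\le F/g$ again. When the process stops, (I1) and (I2) hold.

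Let $R'$ be the set of sources just added. If $R'$ is not empty, then by \eqref{eq:expansion} some $z\in R'$ has at most $g$ relays in $\Gamma(R'\setminus\{z\})$. Set
\[
\Omega(z)=\Gamma(z)\setminus\big(Q\cup\Gamma(R'\setminus\{z\})\big),
\]
remove $z$ from $R'$, and repeat. Each new set has at least $c-(2g+1)-g$ relays, and the new sets are disjoint. They avoid $Q$, which contains all full relays and all older reservations. Thus (I3) holds.

\textit{Departure.} The set $U$ can only shrink, so (I1) and (I3) still hold. As long as some $z\in R$ has at most $2g$ relays in $U\cup\Gamma(R\setminus\{z\})$, remove it from $R$ and cancel its reservation. The removed source satisfies (I1), and it continues to do so because $U\cup\Gamma(R)$ only shrinks. When the process stops, (I2) holds as well.

Each of these loops runs at most $m$ times, which gives the bound on the running time.
\end{proof}

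\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\textbf{Point (a):} We regard each link as two opposite arcs. We first show that separated data edges need distinct messages.

\begin{lemma}\label{lem:count}
Let the data graph be a matching, with $D_{ij}=D_{ji}=1$ on its edges. Suppose that it has a cancellation-free $h$-round scheme with load at most $\Lambda$. For every set $S$ of agents, at most $\Lambda|S|$ data edges join two agents that are separated by $S$.
\end{lemma}
\begin{proof}
Let $\{i,j\}$ be such an edge. Since $D_{ij}\ne0$, a chain of messages with nonzero coefficients leads from $\mathbf{u}_j$ to $\mathbf{y}_i$. The messages are sent in increasing rounds, so their senders, followed by $a(i)$, form a walk from $a(j)$ with at most $h$ links. This walk contains a path from $a(j)$ to $a(i)$, which has an inner vertex in $S$. Hence an agent of $S$ transmits a message of the chain, and we charge the edge to that message.

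If another edge $\{i',j'\}$ were charged to the same message, joining the two chains would give a chain from $\mathbf{u}_j$ to $\mathbf{y}_{i'}$. This contradicts (B2), because $j\notin\{i',j'\}$. The agents of $S$ transmit at most $\Lambda|S|$ messages in total.
\end{proof}

Let $N=\lfloor m/2\rfloor$, and choose disjoint sets $X$ and $Y$ of $N$ agents. Note that $\alpha\le m^{1/h}\le2N^{1/h}$. Suppose that $2|\mathcal{E}_C|\le N\delta$, with $\delta$ as in Lemma~\ref{lem:separate}. That lemma gives a set $S$ and a matching of $\mu>\alpha|S|$ separated pairs of agents. Place $b$ disjoint data edges between the two agents of each pair. This is a $(b,1)$-instance whose data graph is a matching. Lemma~\ref{lem:count} gives $\mu b\le\alpha b|S|$, a contradiction. Hence $|\mathcal{E}_C|>N\delta/2=\Omega(\Phi_h(m,\alpha))$.\smallskip

\textbf{Points (b) and (c):} We first analyze the relay network. Let $d_0=(cm/\kappa^{h-1})^{1/h}$. Since $\kappa\le m^{1/h}$, we have $d_0\ge m^{1/h^2}$. For large $m$, it follows that
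\begin{equation}\label{eq:d}
2^hc\le d_0\le d\le2d_0,\qquad cm/d\le\ell_1\le m ,
\end{equation}
where the last two inequalities use $\ell_1=d^h\kappa^{h-1}/d$. In particular, stage $s$ has at most $2m/\ell_s$ blocks, and $F_s\ge d\ge g$.

\begin{lemma}\label{lem:network}
Let $m$ be large and $1\le\kappa\le m^{1/h}$. The relay network has at most $2Am/\kappa$ relays per stage and at most $2Ahmd$ arcs. With probability $1-O(1/m)$, all its degrees are at most $A\kappa d$, and the following holds for all $b$ and $r$. If at all times each destination has at most $rb$ requests and each source has at most $b$ labels, then Algorithm~\ref{alg:routes} serves every request, and no occupancy exceeds $\kappa rb+b-1$.
\end{lemma}

\begin{proof}
\textit{Size.} A block of stage $s$ has $cq_s=A\ell_s/\kappa$ relays, which gives the number of relays per stage. By \eqref{eq:d}, a source has out-degree at most $c\cdot2m/\ell_1\le2d$. A relay has out-degree at most $\kappa d$, since it has at most one arc for each sub-block, or for each destination if $s=h-1$. The number of arcs is therefore at most $2md+2A(h-1)md\le2Ahmd$.

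\textit{Degrees.} A destination has in-degree at most $cq_{h-1}=Ad$. A relay of stage $s\ge2$ has in-degree at most $q_{s-1}/q_s=\kappa d$. The in-degree of a relay $(1,\beta,\nu,\sigma)$ is the number of $z$ with $f_\nu(z)=\sigma$. This is a binomial variable with mean $m/q_1\le\kappa d/A$. We use the standard bound
\begin{equation}\label{eq:tail}
\Prob(V\ge u)\le(e\,\E V/u)^u,\qquad u\ge\E V,
\end{equation}
for a binomial variable $V$. The in-degree exceeds $\kappa d$ with probability at most $(e/A)^{\kappa d}\le2^{-g}\le m^{-4}$. There are only $cq_1\le Am$ pairs $(\nu,\sigma)$, so the degree bound fails with probability $O(m^{-3})$.

\textit{Expansion.} Fix a stage $s$ and one of its blocks $\beta$. Let $\Gamma(z)$ consist of the $c$ relays $(s,\beta,\nu,f_\nu(z)\bmod q_s)$. We verify \eqref{eq:expansion} with $F=F_s$. Whether it holds does not depend on $\beta$.

Fix a nonempty set $R$ with $|R|\le2F_s/g=q_s/(44h)$, and order its elements. The symbols $f_\nu(z)\bmod q_s$ are independent and uniform. Call $(z,\nu)$ a \textit{repeat} if its symbol equals that of $(z',\nu)$ for an earlier $z'\in R$. Given the previously revealed symbols, this has probability at most $|R|/q_s\le1/(44h)$. The number of repeats is thus dominated by a binomial variable with mean $c|R|/(44h)=g|R|/11$.

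A relay shared by $p\ge2$ sources of $R$ contributes $p$ to the left side of \eqref{eq:expansion} and accounts for $p-1$ repeats. So the left side is at most twice the number of repeats. By \eqref{eq:tail}, condition \eqref{eq:expansion} fails for $R$ with probability at most
\[
(2e/11)^{g|R|/2}\le2^{-g|R|/2}\le m^{-2|R|}.
\]
A union bound over all $R$ and $s$ gives a failure probability of at most $2h/m$.

\textit{Routing.} Assume that \eqref{eq:expansion} holds at every stage. A block of stage $s$ is the destination of at most $\ell_srb=BF_s$ requests, where $B=\kappa rb$. Lemma~\ref{lem:reserve} therefore applies to each block. When a request arrives, each of its $h-1$ blocks rejects at most $3g+1$ of the indices $\nu$. Since
\[
(h-1)(3g+1)<4hg=c,
\]
some index is offered at every stage, and line 3 of Algorithm~\ref{alg:routes} succeeds. The guarantee of Lemma~\ref{lem:reserve} holds for any choice among the offered relays, so it holds for all blocks at once.
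\end{proof}

Now let $\alpha\ge16Ah$ and $\kappa=\lfloor\alpha/8\rfloor\ge\alpha/16$. By Lemma~\ref{lem:network} and \eqref{eq:d}, the number of links is at most $2Ahmd=O(\Phi_h(m,\alpha))$. Each agent hosts one source vertex, one destination vertex, and at most $2A(h-1)/\kappa+1$ relays. Its degree is thus $O(\kappa d)=O((\alpha m\ln m)^{1/h})$.

In a $(b,r)$-instance, each agent is the destination of at most $rb$ requests and owns at most $b$ labels. By Lemma~\ref{lem:network}, each relay transmits at most $2(\kappa rb+b-1)\le4\kappa rb$ messages. An agent also transmits at most $b$ messages as a source and $rb$ as a destination. Its load is therefore at most
\begin{align}
4\kappa rb\Big(\frac{2A(h-1)}{\kappa}+1\Big)+2rb&\le(8Ah+4\kappa)rb\nonumber\\
&\le\alpha rb .\label{eq:load}
\end{align}
Inserting the edges one at a time proves (b). Lemma~\ref{lem:network} allows any sequence of arrivals and departures, and Algorithm~\ref{alg:routes} never moves an attached request. Each update involves $h-1$ copies of the rule of Lemma~\ref{lem:reserve}. This proves (c).

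\section{Proof of Theorem~\ref{th:known}}
\label{app:known}

\textbf{Point (a):} Let $N=\lfloor m/2\rfloor$, and choose disjoint sets $X$ and $Y$ of $N$ agents. Between each $x\in X$ and each $y\in Y$, place $\lfloor b/N\rfloor\ge b/(2N)$ data edges of weight one, all of them disjoint. This is a $(b,1)$-instance.

Suppose that a graph with $N\delta$ arcs has a scheme with load at most $\alpha b$. Every agent of $X\cup Y$ needs a link, so $\delta\ge1$. Let $\tau=64\alpha\delta$, and let $S$ be the set of agents whose in-degree and out-degree sum to at least $\tau$. Then $|S|\le N/(32\alpha)$. By Lemma~\ref{lem:count}, $S$ separates at most
\[
\frac{\alpha b|S|}{b/(2N)}\le\frac{N^2}{16}
\]
pairs of $X\times Y$. Each other pair is joined by a path with at most $h$ arcs and no inner vertex in $S$. There are at most $N\delta(1+\tau+\cdots+\tau^{h-1})\le2N\delta\tau^{h-1}$ such paths. Hence $2N\delta\tau^{h-1}\ge15N^2/16$, which gives $\delta^h=\Omega(N/\alpha^{h-1})$, as required.\smallskip

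\textbf{Point (b):} Let $\kappa=\lfloor\alpha/8\rfloor$, and now take $d=\lceil(m/\kappa^{h-1})^{1/h}\rceil\ge m^{1/h^2}$. Form the requests as in Sec.~\ref{sec:construction}. There are at most $mrb$ of them. If $rb\le d$, link the source and the destination of each request directly. This uses at most $md$ links and has load at most $2rb$.

Suppose that $rb>d$. Use blocks of size $\ell_s=(\kappa d)^{h-s}$, and relays $(s,\beta,\sigma)$ with $0\le\sigma<F_s=\ell_s/\kappa$. For large $m$ we have $m/d\le\ell_1\le m$. There are thus at most $2d$ blocks of stage $1$, and at most $2m/\kappa$ relays per stage.

Group the requests by their source and by the block of stage $1$ that contains their destination. Cut each group into as few \textit{bundles} of at most $\lceil rb/d\rceil\le2rb/d$ requests as possible. There are at most $2md+md$ bundles. Each bundle independently draws $\sigma$ uniformly from $\{0,\ldots,F_1-1\}$. Each of its requests, with destination $k$, is routed through the relays $(s,\beta_s(k),\sigma\bmod F_s)$ for $s=1,\ldots,h-1$. The first hop uses at most $3md$ arcs. Every relay has out-degree at most $\kappa d$, so the later hops use at most $2(h-1)md$ arcs. The total is $O(\Psi_h(m,\alpha))$.

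The number of requests through a given relay of stage $s$ is a sum of independent terms in $[0,2rb/d]$, one for each bundle. Its mean is at most $\ell_srb/F_s=\kappa rb$. By the Chernoff bound, it exceeds $2\kappa rb$ with probability at most $e^{-\kappa d/6}$. There are at most $2hm$ relays and $d\ge m^{1/h^2}$, so for large $m$ some outcome has at most $2\kappa rb$ requests through every relay.

Let each source transmit each $\mathbf{u}_j$ once, and let the relays forward the two messages of each request separately. This scheme is cancellation-free, and each relay transmits at most $4\kappa rb$ messages. After spreading the relays evenly over the agents, the load is at most $\alpha rb$, as in \eqref{eq:load}.

\end{document}
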